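# The Normed Spaces in Which the Maurey–Jones–Barron Bound Holds and Is Tight

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the real Banach spaces in which the Hilbert-space bounds on variable-basis approximation remain true up to constant factors. The rate $1/\sqrt n$ holds for all bounded variable bases if and only if the space has weak type 2. It is a lower bound for all sets of $2n$ elements that are orthonormal in the sense of Auerbach if and only if the space has weak cotype 2. Thus the two-sided estimate of Kůrková and Sanguineti characterizes weak Hilbert spaces. Barron's refinement, which also involves the norm of the approximated function, holds exactly in the 2-uniformly convex spaces of weak type 2. Some of these are not isomorphic to Hilbert spaces.**

***Index Terms*—Auerbach systems, rates of approximation, variable-basis approximation, vector balancing, weak Hilbert spaces.**

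## I. INTRODUCTION

A network with $n$ hidden units and a linear output computes a linear combination of $n$ elements of a set $G$ of functions, called a variable basis. The basic dimension-independent estimate of its accuracy is due to Maurey [1], Jones [2], and Barron [3]. If $G$ lies in the unit ball of a Hilbert space and $f$ lies in its closed convex hull, then

$$\|f-\operatorname{conv}_nG\|\le\sqrt{\frac{1-\|f\|^2}{n}}.\tag{1}$$

Kůrková and Sanguineti [4], extending [5], tested this estimate on orthonormal sets $G$ with at least $2n$ elements. They showed that the worst case error $\delta_n(G)$ over the $l_1$ unit ball is

$$\delta_n(G)=\frac1{2\sqrt n},\tag{2}$$

and that every $f$ in this ball satisfies

$$\|f-\operatorname{span}_nG\|\le\frac{1-\|f\|^2}{2\sqrt{n-1}}\qquad(n\ge2).\tag{3}$$

Errors are often measured in norms that do not come from an inner product. Maurey's sampling argument gives the rate $n^{1/p-1}$ in spaces of type $p$, and Darken *et al.* [6] treated the $\mathcal L_p$ spaces. A uniform rate exists precisely when the space has nontrivial type (see Vershynin [7] and Artstein and Kadets [8]). Recently, Ivanov and Kadets [9] proved that, in infinite dimensions, the supremum of the types determines the limiting exponent. These results do not decide in which spaces that exponent is attained, or which features of Hilbert space are responsible for (1)–(3).

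We answer both questions for real Banach spaces, allowing constant factors and understanding orthonormality in Auerbach's sense.

- The rate $1/\sqrt n$ holds for all bounded $G$ exactly in the spaces of *weak type 2*. Orthonormal sets determine the best constant up to an absolute factor.
- The lower bound in (2) holds for all orthonormal sets of $2n$ elements exactly in the spaces of *weak cotype 2*.
- Estimate (1) holds exactly in the 2-uniformly convex spaces of weak type 2.
- Estimate (3), with $n$ in place of $n-1$ and for all $n\ge1$, holds in some equivalent norm exactly in the superreflexive spaces of weak type 2.

To our knowledge these characterizations are new, but several tools are not. The volumetric theory of weak type and cotype is due to Milman and Pisier [10] and Pajor [11]. The passage from volumes to partial choices of signs is a theorem of Dadush, Nikolov, Talwar, and Tomczak-Jaegermann [13]. We prove the case we need by the pigeonhole method of Beck and Spencer [16]. The passage from signs to convex approximants follows Lovász, Spencer, and Vesztergombi [15] and Reis and Rothvoss [14]. Combined with Talagrand's example [20], it already shows that type 2 is not necessary for the rate $1/\sqrt n$. Kashin and Temlyakov [17] used volumes to bound $n$-term errors from below. Our main additions are the converse implications, which recover the geometry of the space from errors on orthonormal sets with unrestricted coefficients, and the characterizations of (1) and (3).

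Section II fixes notation and recalls known results. Section III states the theorems, Section IV compares them, and Section V contains the proofs.

## II. PRELIMINARIES

### A. Approximation by Variable-Basis Functions

Throughout, $X$ is a real normed space of dimension at least 2, with closed unit ball $B_X$. For $G\subseteq X$, the sets $\operatorname{span}_nG$ and $\operatorname{conv}_nG$ consist of the linear and the convex combinations of at most $n$ elements of $G$. We write $\|f-M\|$ for the distance from $f$ to a set $M$. The unit ball in $G$-variation and its deviation from $\operatorname{span}_nG$ are

$$B_G=\operatorname{cl}\operatorname{conv}(G\cup-G),\qquad \delta_n(G)=\sup_{f\in B_G}\|f-\operatorname{span}_nG\|.$$

We call $G$ *orthonormal* (an Auerbach system) if

$$\|g\|=\|g-\operatorname{span}(G\setminus\{g\})\|=1\qquad\text{for all }g\in G.$$

Equivalently, $G$ consists of unit vectors and has biorthogonal functionals of norm one. In a Hilbert space this is the usual notion.

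Let $E$ be an $m$-dimensional normed space. By Cramer's rule, any $m$ vectors of $B_E$ with maximal absolute determinant are orthonormal. So is the basis dual to $m$ functionals of $B_{E^*}$ with maximal absolute determinant.

### B. Geometry of Normed Spaces

Let $\varepsilon_i$ be independent uniform signs and let $1<p\le2$. The space $X$ has *type $p$* if

$$\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|\le C\Big(\sum\|x_i\|^p\Big)^{1/p}$$

for all finite families. It has *cotype 2* if the reverse inequality holds for $p=2$ with some positive constant. It has *equal-norm type $p$* if $\mathbb E\|\sum_{i\le m}\varepsilon_ix_i\|\le Cm^{1/p}$ whenever $x_i\in B_X$. Equal-norm type 2 is equivalent to type 2 [21].

A Banach space has *weak cotype 2* if there are $\theta,D>0$ such that each finite-dimensional subspace $E$ contains a subspace of dimension at least $\theta\dim E$ that is $D$-isomorphic to a Euclidean space. It has *weak type 2* if it has some type $p>1$ and its dual has weak cotype 2. A space with both properties is a *weak Hilbert space*. For $p<2$, we use *weak type $p$* to mean equal-norm type $p$.

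Write $|A|$ for volume. Let $\dim E=m$, and let $\mathcal E\subseteq B_E\subseteq\mathcal E'$ be the ellipsoids of maximal and minimal volume. The inner and outer volume ratios are

$$\operatorname{vr}(E)=(|B_E|/|\mathcal E|)^{1/m},\qquad \operatorname{ovr}(E)=(|\mathcal E'|/|B_E|)^{1/m}.$$

The following facts are known; see [10], [11], and the monograph [12].

**Proposition 1:** Let $X$ be a Banach space, and let $E$ range over its finite-dimensional subspaces.

i) $X$ has weak cotype 2 if and only if $\sup_E\operatorname{vr}(E)<\infty$.

ii) $X$ has weak type 2 if and only if $\sup_E\operatorname{vr}(E^*)<\infty$. By the Santaló and Bourgain–Milman inequalities, this is equivalent to $\sup_E\operatorname{ovr}(E)<\infty$.

iii) (Szarek and Tomczak-Jaegermann.) Every $E$ has a subspace of dimension at least $\frac13\dim E$ that is $D$-isomorphic to a Euclidean space, where $D$ depends only on an upper bound for $\operatorname{vr}(E)$.

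iv) Type 2 and cotype 2 imply their weak versions. The dual of a weak Hilbert space is a weak Hilbert space.

v) The 2-convexified Tsirelson space $T^{(2)}$ is a 2-convex Banach lattice and a weak Hilbert space, but is not isomorphic to a Hilbert space.

Finally, $X$ is *$q$-uniformly convex* if, for some $\kappa>0$,

$$\Big\|\frac{x+y}2\Big\|\le1-\kappa\|x-y\|^q\qquad(x,y\in B_X).\tag{4}$$

## III. TIGHT BOUNDS ON RATES OF APPROXIMATION IN NORMED SPACES

Fix $p\in(1,2]$ and put $\alpha=1-1/p$. Let $C_O$, $C_J$, and $C_S$ be the infima, possibly infinite, of the constants $C$ for which the following statements hold.

**(O)** $\delta_n(G)\le Cn^{-\alpha}$ for every finite orthonormal $G\subseteq X$ and every $n$.

**(J)** For every $G\subseteq B_X$ and $f\in\operatorname{cl}\operatorname{conv}G$, there is a sequence $g_1,g_2,\ldots$ in $G$ such that

$$\Big\|f-\frac1n\sum_{i=1}^ng_i\Big\|\le Cn^{-\alpha}\qquad\text{for all }n.$$

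**(S)** For all $m$ and $x_1,\dots,x_m\in B_X$, there are signs $\sigma_i$ with $\|\sum\sigma_ix_i\|\le Cm^{1/p}$.

Statement (O) concerns only orthonormal sets and allows arbitrary coefficients. Statement (J) concerns all sets, and requires equal weights and incremental approximants. Nevertheless, they are equivalent.

**Theorem 1:** In every normed space $X$, the constants $C_O$, $C_J$, and $C_S$ are equivalent up to factors depending only on $p$. For $p=2$, they are also equivalent, up to absolute factors, to the supremum of $\operatorname{ovr}(E)$ over the finite-dimensional subspaces $E$ of $X$.

The factors do not depend on $X$. So Theorem 1 also tells when a family of spaces of functions of $d$ variables admits a bound $C/\sqrt n$ for all $G$, with $C$ independent of $d$.

**Theorem 2:** For a Banach space $X$ and $1<p\le2$, the following are equivalent:

i) $X$ has weak type $p$;

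ii) one, and hence each, of (O), (J), and (S) holds with a finite constant;

iii) $\|f-\operatorname{span}_nG\|=O(n^{-\alpha})$ for every bounded $G$ and every $f\in\operatorname{cl}\operatorname{conv}G$, with a constant that may depend on $f$ and $G$.

We turn to the lower bound in (2).

**Theorem 3:** A Banach space $X$ has weak cotype 2 if and only if there is $c>0$ such that $\delta_n(G)\ge c/\sqrt n$ for every $n$ and every orthonormal $G\subseteq X$ with exactly $2n$ elements. In any normed space, every such $G$ satisfies

$$\delta_n(G)\ge\frac1{80\operatorname{vr}(\operatorname{span}G)^2\sqrt n}.$$

When the upper bound holds as well, the restriction on the size of $G$ can be relaxed.

**Corollary 1:** A Banach space is a weak Hilbert space if and only if there are $c,C>0$ such that

$$\frac c{\sqrt n}\le\delta_n(G)\le\frac C{\sqrt n}$$

for every $n$ and every finite or infinite orthonormal set $G$ with at least $2n$ elements.

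The remaining results take $\|f\|$ into account.

**Theorem 4:** For a Banach space $X$ and $1<p\le2\le q<\infty$, the following are equivalent:

i) there is $C$ such that, for all $G\subseteq B_X$, $f\in\operatorname{cl}\operatorname{conv}G$, and $n\ge1$,

$$\|f-\operatorname{conv}_nG\|\le C(1-\|f\|)^{1/q}\,n^{-\alpha};$$

ii) the same holds with $\operatorname{span}_nG$ in place of $\operatorname{conv}_nG$;

iii) $X$ has weak type $p$ and is $q$-uniformly convex.

For $\mathcal L_s$ with $1<s<\infty$, one may take $p=\min(s,2)$ and $q=\max(s,2)$. This supplies the rates of [6] with a factor that vanishes as $\|f\|\to1$.

**Corollary 2:** Estimate (1) holds in a Banach space up to a constant factor if and only if the space is a 2-uniformly convex weak Hilbert space. Some such spaces do not have type 2, and so are not isomorphic to Hilbert spaces. With the factor 1, estimate (1) holds only in Hilbert spaces.

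**Theorem 5:** For a Banach space $X$, the following are equivalent:

i) there is $C$ such that, for all finite orthonormal $G$, $f\in B_G$, and $n\ge1$,

$$\|f-\operatorname{span}_nG\|\le C\,\frac{1-\|f\|^2}{\sqrt n};$$

ii) $X$ has weak type 2, and the supremum of $\|g+h\|$ over orthonormal pairs $\{g,h\}$ is less than 2.

Moreover, $X$ has an equivalent norm with these properties if and only if it is superreflexive and has weak type 2.

## IV. DISCUSSION

Up to renorming, the results distinguish four classes of Banach spaces, each contained in the next:

1. Hilbert spaces;
2. spaces satisfying (1) up to a constant;
3. spaces satisfying the form of (3) in Theorem 5;
4. spaces with the rate $1/\sqrt n$.

All three inclusions are strict. They are separated, in order, by the dual of $T^{(2)}$, by $\mathcal L_4$, and by James's nonreflexive space of type 2 [21]. In particular, the orthonormal estimate (3) survives in spaces where the general estimate (1) fails.

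Theorem 2 also shows when Maurey's method is sufficient. By symmetrization, equal-norm type $p$ gives independent sampling an expected error of order $n^{-\alpha}$. Conversely, draw $n$ uniform samples from $\pm x_1,\dots,\pm x_n$, and write their sum as $\sum\xi_ix_i$. The law of $\xi$ is invariant under sign changes, and the numbers $\mathbb E|\xi_i|$ have a common value of at least $1/e$. Jensen's inequality gives

$$\mathbb E\Big\|\sum\xi_ix_i\Big\|\ge e^{-1}\,\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|.$$

So for $p<2$, sampling attains the rate $n^{-\alpha}$ whenever that rate holds for all $G$. For $p=2$, sampling attains it uniformly only under type 2, although the rate holds throughout the larger class of weak type 2.

All our upper bounds concern the worst variable basis. A particular computational unit may do better, as sigmoidal perceptrons do [22]. We have not optimized the constants, and we make no claim about the cost of computing the approximants.

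## V. PROOFS

### A. Volume Estimates

A *body* is a compact convex set in $\mathbb R^m$ that is symmetric about zero and has nonempty interior. Let $Q=[-1,1]^m$, let $B_1^m$ be the $l_1$ unit ball, and let $\omega_m$ be the volume of the Euclidean unit ball. For $S\subseteq\{1,\dots,m\}$, write $K_S=K\cap\mathbb R^S$, and let $P_S$ be the coordinate projection onto $\mathbb R^S$. Volumes are taken in the relevant coordinate space, and zero-dimensional volumes equal 1.

We use four standard facts about a body $K$.

**(V1)** By Brunn's theorem and the Rogers–Shephard inequality [23],

$$|K|\le|K_S|\,|P_{S^c}K|\le\binom m{\#S}|K|\le2^m|K|.$$

**(V2)** $|K+Q|=\sum_S2^{\#S}|P_{S^c}K|$. This follows by adding the coordinate segments one at a time.

**(V3)** $2/\sqrt m\le\omega_m^{1/m}\le\sqrt{2\pi e/m}$. By Hadamard's inequality, a centered ellipsoid contained in $Q$ has volume at most $\omega_m$.

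**(V4)** If $\mathcal E'$ is the ellipsoid of minimal volume containing $K$, then

$$e^{-m/2}\,\frac{|\mathcal E'|}{\omega_m}\le\max_{x_i\in K}|\det(x_1,\dots,x_m)|\le\frac{|\mathcal E'|}{\omega_m}.$$

The left inequality is the Dvoretzky–Rogers lemma [24], and the right one is Hadamard's inequality.

For $x_1,\dots,x_m\in X$, put

$$K(x_1,\dots,x_m)=\Big\{t\in\mathbb R^m:\Big\|\sum t_ix_i\Big\|\le1\Big\}.$$

This is a body if the $x_i$ are linearly independent, and it has infinite volume otherwise.

For a body $K$ and $n<m$, let $\delta_n(K)$ be the least $\delta$ such that the sets $\mathbb R^S+\delta K$ with $\#S=n$ cover $B_1^m$. If $G=\{g_1,\dots,g_m\}$ is orthonormal and $K=K(g_1,\dots,g_m)$, then $K\subseteq Q$ and $\delta_n(K)=\delta_n(G)$.

**Lemma 1:** Let $K\subset\mathbb R^m$ be a body, let $1\le n<m$, and put $\delta=\delta_n(K)$. Then some $S$ with $\#S=n$ satisfies

$$|P_{S^c}K|\ge2^{-m}\Big(\frac2{m\delta}\Big)^{m-n}.$$

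*Proof:* The set $B_1^m\cap(\mathbb R^S+\delta K)$ projects into $\delta P_{S^c}K$, and its fibers have volume at most $|B_1^n|=2^n/n!$. Hence

$$\frac{2^m}{m!}\le\binom mn\frac{2^n}{n!}\,\delta^{m-n}\max_{\#S=n}|P_{S^c}K|.$$

Now use $\binom mn\le2^m$ and $m!/n!\le m^{m-n}$. □

In the next lemma, products of vectors are coordinatewise.

**Lemma 2:** Let $a\in Q$ have exactly $s\ge1$ nonzero coordinates, and let $L$ be a body with $|L+Q|<e^{s/8}|L|$. Then there is $\chi\in\{-1,0,1\}^m$, supported within the support of $a$ and with more than $s/4$ nonzero coordinates, such that $\chi a\in L$.

*Proof:* Among the $2^s$ sign vectors $\sigma$ on the support of $a$, choose a maximal family for which the sets $\sigma a+L$ are pairwise disjoint. These sets lie in $Q+L$, so the family has fewer than $e^{s/8}$ members.

By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most $2^se^{-s/8}$ sign vectors. Thus some $\sigma'$ differs from every member of the family in more than $s/4$ places. By maximality, $\sigma'a+L$ meets $\sigma a+L$ for some member $\sigma$. Take $\chi=(\sigma-\sigma')/2$. □

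**Lemma 3:** If a body $K\subseteq[-1,1]^{2n}$ has inner volume ratio $v$, then $\delta_n(K)\ge1/(80v^2\sqrt n)$.

*Proof:* Let $\mathcal E\subseteq K$ be the ellipsoid of maximal volume, and let $\#S=n$. By (V1) and (V3),

$$|P_{S^c}K|\le4^n\frac{|K|}{|K_S|}\le(4v^2)^n\frac{|\mathcal E|}{|\mathcal E_S|}\le(4v^2)^n|P_{S^c}\mathcal E|\le\Big(\frac{20v^2}{\sqrt n}\Big)^n.$$

By Lemma 1, the left-hand side is at least $(4n\delta_n(K))^{-n}$ for some $S$. □

### B. Proof of Theorem 1

Let $\nu$ be the infimum of $m^{1/p}|K(x_1,\dots,x_m)|^{1/m}$ over all $m$ and all $x_i\in B_X$. Applying (J) to $G\cup-G$ shows that $C_O\le C_J$. We close the chain by proving

$$\frac1\nu\le24\,C_O,\qquad C_S\le\frac{2^{15}}\nu,\qquad C_J\le\frac{32\,C_S}{1-2^{-\alpha}}.$$

In each case we may assume that the right-hand side is finite.

*From orthonormal sets to volumes.* For an orthonormal pair $\{g,h\}$, the biorthogonal functionals give

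$$\Big\|\frac{g+h}2-\operatorname{span}_1\{g,h\}\Big\|\ge\frac12.\tag{5}$$

So $C_O\ge1/2$. Put $\gamma=1/(24C_O)$. We show by induction on $m$ that

$$|K(x_1,\dots,x_m)|\ge(\gamma m^{-1/p})^m\qquad(x_i\in B_X).$$

For $m=1$, the left-hand side is at least 2.

Let $m\ge2$. We may assume that the $x_i$ are independent, and we denote their span by $E$. In any fixed coordinates on $E$,

$$|K(x_1,\dots,x_m)|=|B_E|\,/\,|\det(x_1,\dots,x_m)|.\tag{6}$$

It therefore suffices to treat a family in $B_E$ with maximal absolute determinant. Such a family is orthonormal. Let $K$ be its body, and put $n=\lfloor m/2\rfloor$ and $k=m-n$. Then $m\le3n$ and $m\le2k$, and (O) gives $m\delta_n(K)\le3C_Om^{1/p}$.

Take $S$ from Lemma 1. The induction hypothesis applies to $K_S$, so (V1) yields

$$|K|\ge2^{-m}|K_S|\,|P_{S^c}K|\ge16^{-k}(\gamma m^{-1/p})^n\Big(\frac2{3C_Om^{1/p}}\Big)^k=(\gamma m^{-1/p})^m.$$

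Hence $\nu\ge\gamma$.

*From volumes to signs.* Given $x_1,\dots,x_m\in B_X$, put $K=K(x_1,\dots,x_m)$ and $\lambda=2^{12}m^{1/p}/\nu$. By the definition of $\nu$, we have $|\lambda K_S|\ge2^{12\#S}$ for every $S$. For sufficiently large $R$, the body $L=\lambda K\cap RQ$ therefore satisfies $|L_S|\ge2^{11\#S}$ for every $S$. By (V2) and (V1),

$$\frac{|L+Q|}{|L|}\le\sum_{k=0}^m\binom mk^22^{-10k}\le\Big(1+\frac1{32}\Big)^{2m}<e^{m/8}.$$

Lemma 2 with $a=(1,\dots,1)$ assigns signs to more than a quarter of the vectors, with a signed sum of norm at most $\lambda$. Repeat this with the remaining vectors. The complete signed sum has norm at most

$$\lambda\sum_{j\ge0}(3/4)^{j/p}\le8\lambda.$$

*From signs to incremental approximants.* Consider a list of $2s$ elements of $G$, with repetitions allowed. Pair them arbitrarily and apply (S) to the $s$ half-differences. The signs split the list into two lists of length $s$ whose means lie within $C_Ss^{-\alpha}$ of the original mean.

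Starting from a list whose length is a power of two, repeated splitting produces a binary tree of lists. Put $A=C_S/(1-2^{-\alpha})$. The mean of every list of length $2^i$ in the tree lies within $A2^{-i\alpha}$ of the mean at the root.

Fix $j\ge0$. Choose a root of length at least $2^j$ whose mean lies within $A2^{-j\alpha}$ of $f$. Every list of length $2^i\le2^j$ in its tree satisfies $\|\sum(g-f)\|\le2A2^{i/p}$.

Select one list $\Lambda_j$ of length $2^j$, and order it as the leaves of its subtree. Every initial segment of $\Lambda_j$ is a disjoint union of lists of the tree with distinct lengths. Over such a segment,

$$\Big\|\sum(g-f)\Big\|\le2A\sum_{i=0}^j2^{i/p}\le8A2^{j/p}.$$

Concatenate $\Lambda_0,\Lambda_1,\ldots$. If the $n$th term belongs to $\Lambda_j$, then $2^j\le n$, and so

$$\Big\|\sum_{i=1}^n(g_i-f)\Big\|\le8A\sum_{i=0}^j2^{i/p}\le32An^{1/p}.$$

*The case $p=2$.* Let $\dim E=m$. By (6), (V3), and (V4), the minimum of $\sqrt m\,|K(x_1,\dots,x_m)|^{1/m}$ over $x_i\in B_E$ lies between $2/\operatorname{ovr}(E)$ and $7/\operatorname{ovr}(E)$. Thus $1/\nu$ is equivalent to $\sup_E\operatorname{ovr}(E)$. □

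### C. Proof of Theorem 2

For $p=2$, the equivalence of i) and ii) follows from Theorem 1 and Proposition 1 ii).

Let $p<2$. Clearly i) implies (S). For the converse, we follow Rudelson and Vershynin's treatment [18] of Talagrand's theorem on infratype [19].

For a bounded set $F\subset\mathbb R^m$, call a set $S$ of coordinates *$t$-shattered* if there is $h\in\mathbb R^S$ with the following property: for each $U\subseteq S$, some $z\in F$ satisfies $z\ge h+t$ on $U$ and $z\le h$ on $S\setminus U$. Let $v(t)$ be the largest size of a $t$-shattered set. The entropy theorem of [18], together with Dudley's inequality, gives an absolute constant $C$ such that

$$\mathbb E\sup_{z\in F}\sum\varepsilon_iz_i\le C\sqrt m\int_0^\infty\sqrt{v(t)}\,dt.$$

Take $F=\{(\phi(x_i))_{i\le m}:\phi\in B_{X^*}\}$, where $x_i\in B_X$. If $S$ is $t$-shattered, then $2\|\sum_{i\in S}\sigma_ix_i\|\ge t\,\#S$ for all signs $\sigma_i$. So (S) gives

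$$v(t)\le\min\{m,(2C_S/t)^{1/\alpha}\}.$$

Split the integral at $t=2C_Sm^{-\alpha}$. Since $\alpha<1/2$, we obtain $\mathbb E\|\sum\varepsilon_ix_i\|\le C_pC_Sm^{1/p}$, which is i).

Statement (J) implies iii) by scaling. For the remaining implication we need a lemma.

**Lemma 4:** If $C_S$ is finite for a closed subspace $Y$ of finite codimension in $X$, then it is finite for $X$.

*Proof:* By induction, assume that $X=Y\oplus\mathbb Re$ with $\|e\|=1$. Write $x_i\in B_X$ as $y_i+t_ie$, where $\|y_i\|,|t_i|\le M$ for a fixed $M$. Order the vectors so that $t_1\le\dots\le t_m$. Then $\sum_j|t_{2j}-t_{2j-1}|\le2M$. Applying (S) in $Y$ to the differences $y_{2j}-y_{2j-1}$, we find signs with

$$\Big\|\sum_j\sigma_j(x_{2j}-x_{2j-1})\Big\|\le2MC_S(Y)\,m^{1/p}+2M.$$

An unpaired vector adds at most 1. □

Suppose that ii) fails. By Lemma 4 and Theorem 1, (O) fails in every closed subspace of finite codimension. We may therefore choose successively finite orthonormal sets $G_j$, elements $f_j\in B_{G_j}$, and integers $n_j$ with

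$$\|f_j-\operatorname{span}_{n_j}G_j\|\ge4^jn_j^{-\alpha},$$

subject to the following constraint. After step $j$, choose finitely many functionals $\phi$ of norm one such that $\max_\phi|\phi(x)|\ge\|x\|/2$ on $\operatorname{span}(G_1\cup\dots\cup G_j)$. All later sets must lie in the kernels of these functionals.

Put $G=\bigcup_j(G_j\cup-G_j)$. On the closed span of $G$, the projection onto the first $j$ blocks has norm at most 2. So the projection onto $\operatorname{span}G_j$ has norm at most 4, and it maps $\operatorname{span}_nG$ into $\operatorname{span}_nG_j$. The element $f=\sum_{j\ge1}2^{-j}f_j$ lies in $\operatorname{cl}\operatorname{conv}G$ and satisfies

$$\|f-\operatorname{span}_{n_j}G\|\ge2^{j-2}n_j^{-\alpha}.$$

Thus iii) fails. □

### D. Proofs of Theorem 3 and Corollary 1

The explicit bound in Theorem 3 is Lemma 3. With Proposition 1 i), it shows that weak cotype 2 is sufficient.

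Conversely, assume the lower bound with constant $c$. Let $E\subseteq X$ have dimension $m=2n$. We shall find a subspace of $E$ with dimension greater than $m/8$ and inner volume ratio at most $2^{45}/c$. By Proposition 1 iii), this proves weak cotype 2. (A subspace of odd dimension greater than one is handled by passing to a hyperplane.)

*Choice of the basis.* Choose $m$ functionals in $B_{E^*}$ with maximal absolute determinant. Their dual basis $G$ is orthonormal. Let $K\subseteq Q$ be its body, and let $\mathcal E\subseteq K$ be the ellipsoid of maximal volume.

The polar $\mathcal E^\circ$ is the ellipsoid of minimal volume containing $K^\circ$, and the maximal determinant in $K^\circ$ is 1. By (V4), $|\mathcal E^\circ|\le e^{m/2}\omega_m$, and so $|\mathcal E|\ge e^{-m/2}\omega_m$. For any $S$ with $\#S=k$, facts (V1) and (V3) give

$$|\mathcal E_S|\ge\frac{|\mathcal E|}{|P_{S^c}\mathcal E|}\ge e^{-m/2}\frac{\omega_m}{\omega_{m-k}}\ge4^{-m}\omega_k.\tag{7}$$

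The last step uses (V1) for the Euclidean ball.

*Choice of a projection.* This step is in the spirit of the coordinate convexity of [18]. Put $\beta=2^{-14}c$ and $L=\beta\sqrt m\,K$. Choose $T\subseteq\{1,\dots,m\}$ to maximize $128^{-\#T}|P_TL|$, and put $M=P_TL$. By (V2) and maximality,

$$|M+Q_T|=\sum_{U\subseteq T}2^{\#T-\#U}|P_UL|\le\Big(1+\frac1{64}\Big)^{\#T}|M|\le e^{m/64}|M|.$$

Suppose that $a\in2^jQ_T$ has $s>m/4$ nonzero coordinates. Lemma 2, applied in $\mathbb R^T$ to $2^{-j}a$, gives $\chi$ with $\chi a\in2^jM$. Replacing $\chi$ by $-\chi$ if necessary, we may assume that more than $s/8$ of its entries equal 1. Then $a-\chi a$ lies in $2^{j+1}Q_T$ and has fewer than $7s/8$ nonzero coordinates.

Since $(7/8)^{11}<1/4$, at most eleven such steps show that each $a\in Q_T$ admits $a'\in\mathbb R^T$ with

$$\#\operatorname{supp}a'\le m/4,\qquad a-a'\in2^{11}M.\tag{8}$$

*The complement of $T$ is large.* Suppose that $\#T^c\le m/8$. Let $f\in B_1^m$ and $I=\{i:|f_i|>8/m\}$, so that $\#I\le m/8$. Apply (8) to $a=(m/8)P_{T\setminus I}f$, and write $a-a'=P_Tz$ with $z\in2^{11}L$.

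The vector $f-(8/m)z$ is supported in $T^c\cup I\cup\operatorname{supp}a'$, which has at most $m/2=n$ elements. Moreover,

$$\frac8m\,z\in\frac{2^{14}\beta}{\sqrt m}K=\frac c{\sqrt m}K.$$

Hence $\delta_n(G)\le c/\sqrt{2n}$, contrary to the hypothesis.

*Conclusion.* The set $S=T^c$ therefore has $k>m/8$ elements. Comparing $T$ with the full coordinate set gives $|L|\le128^k|P_TL|$. By (V1), $|L_S|\le2^m128^k$, and by (V3),

$$|K_S|\le2^m\Big(\frac{128}{\beta\sqrt m}\Big)^k\le2^m\Big(\frac{128}\beta\Big)^k\omega_k.$$

Together with (7), this yields

$$\big(|K_S|/|\mathcal E_S|\big)^{1/k}\le8^8\cdot128/\beta=2^{45}/c.$$

The elements of $G$ indexed by $S$ span the required subspace. □

*Proof of Corollary 1:* By Theorems 2 and 3, the two bounds imply weak type 2 and weak cotype 2. Here we use that the proof of Theorem 1 invokes (O) only for sets with at least $2n$ elements.

Conversely, let $X$ be a weak Hilbert space. The upper bound follows from (J). For the lower bound, choose distinct $g_1,\dots,g_{2n}\in G$. Choose functionals $\phi_i$ of norm one with $\phi_i(g_i)=1$ and $\phi_i=0$ on $G\setminus\{g_i\}$. Put $\Phi=(\phi_1,\dots,\phi_{2n})$ and $K=\operatorname{cl}\Phi(B_X)\subseteq Q$.

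The body $K$ is the unit ball of the dual of $\operatorname{span}\{\phi_i\}\subseteq X^*$. Since $X^*$ has weak type 2, Proposition 1 ii) bounds the inner volume ratio of $K$ in terms of $X$ alone.

The map $\Phi$ is a contraction into the norm defined by $K$. It sends $\operatorname{span}_nG$ to vectors with at most $n$ nonzero coordinates, and $\Phi(B_G)\supseteq B_1^{2n}$. Thus $\delta_n(G)\ge\delta_n(K)$, and Lemma 3 applies. □

### E. Proofs of Theorem 4 and Corollary 2

Clearly i) implies ii).

Assume ii). Weak type $p$ follows from Theorem 2. To prove (4), let $x,y\in B_X$ and put

$$f=\frac{x+y}2,\qquad \epsilon=1-\|f\|,\qquad \eta=C\epsilon^{1/q}.$$

If $\epsilon>1/4$, then $\|x-y\|\le8\epsilon$. Otherwise, apply ii) with $G=\{x,y\}$ and $n=1$. By symmetry, we may assume that $\|f-tx\|\le\eta$ for some real $t$.

Let $\phi$ be a norming functional of $f$. Then $1/2\le1-2\epsilon\le\phi(x)\le1$, and

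$$|1-t|\,\phi(x)\le|\phi(x-f)|+|\phi(f-tx)|\le\epsilon+\eta.$$

Hence $\|x-y\|/2=\|f-x\|\le3\eta+2\epsilon$. In both cases $\|x-y\|\le C'\epsilon^{1/q}$, which is (4).

Now assume iii). Both sides of i) are continuous in $f$, so we may suppose that $f=\sum a_ig_i$ is a finite convex combination with all $a_i>0$. Write $f=\|f\|u$ with $\|u\|=1$, and let $\phi$ be a norming functional of $u$. By (4), $\kappa\|g_i-u\|^q\le(1-\phi(g_i))/2$. Averaging and applying Jensen's inequality, we get

$$\|f-u\|\le\sum a_i\|g_i-u\|\le\rho:=\Big(\frac{1-\|f\|}{2\kappa}\Big)^{1/q}.\tag{9}$$

If $\rho=0$, then $f\in G$. Suppose that $\rho>0$.

By Lemma 4 and Theorem 1, the space $X\oplus\mathbb R$ with the sum norm satisfies (J) with some finite constant $J$. In this space, put $y_i=(g_i-u,\rho)$. Then

$$\sum a_iy_i=(f-u,\rho),\qquad W:=\sum a_i\|y_i\|\le2\rho.$$

Apply (J) to $W^{-1}\sum a_iy_i$, which is a convex combination of the vectors $y_i/\|y_i\|$. We obtain numbers $c_i\ge0$, at most $n$ of them nonzero, such that

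$$\Big\|\sum c_i(g_i-u)-(f-u)\Big\|+\rho\,|s-1|\le\rho\theta,$$

where $s=\sum c_i$ and $\theta=2Jn^{-\alpha}$. By (9), this gives $\|\sum c_ig_i-sf\|\le\rho\theta$.

If $\theta\le1/2$, then $s\ge1/2$, and the convex combination $s^{-1}\sum c_ig_i$ lies within $2\rho\theta$ of $f$. If $\theta>1/2$, then by (9) some single $g_i$ lies within $2\rho\le4\rho\theta$ of $f$. This proves i). □

*Proof of Corollary 2:* Take $p=q=2$ in Theorem 4, and note that $1-\|f\|\le1-\|f\|^2\le2(1-\|f\|)$. A 2-uniformly convex space has cotype 2 [25, Sec. 1.e], and hence weak cotype 2. This proves the first assertion.

The dual of $T^{(2)}$ is a weak Hilbert space and a 2-concave lattice of nontrivial type. Such a lattice has an equivalent 2-uniformly convex norm [25, Sec. 1.f]. If it had type 2, it would have both type 2 and cotype 2. By Kwapień's theorem [26], it would then be isomorphic to a Hilbert space, contrary to Proposition 1 v).

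Finally, apply (1) with $n=1$ to the midpoint of two unit vectors $x,y$. It gives $\|x+y\|^2+\|x-y\|^2\le4$. By the Day–Schoenberg theorem [27, Ch. VII], this inequality holds for all unit vectors only in inner product spaces. □

### F. Proof of Theorem 5

Assume i). Weak type 2 follows from Theorem 2. For an orthonormal pair, (5) gives $1-\|(g+h)/2\|^2\ge1/(2C)$. So ii) holds.

Assume ii), and choose $\kappa>0$ such that $\|g+h\|\le2-2\kappa$ for all orthonormal pairs. After changing signs in $G$, write $f=\sum a_ig_i$ with $a_i\ge0$ and $\sum a_i\le1$. Let $\phi$ be a norming functional of $f$.

At most one index satisfies $\phi(g_i)>1-\kappa$, so we may assume that $\phi(g_i)\le1-\kappa$ for $i\ge2$. With $\tau=\sum_{i\ge2}a_i$, we have $\|f\|\le1-\kappa\tau$. Hence $\tau\le(1-\|f\|^2)/\kappa$.

Keep the term $a_1g_1$, as in [4]. For $n=1$, the error is at most $\tau$. For $n\ge2$, applying (O) to the remaining sum gives an error of at most $C_O\tau/\sqrt{n-1}$. This proves i).

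For the last assertion we use two classical theorems [28]. By Enflo's theorem, a superreflexive space has an equivalent uniformly convex norm. In that norm, orthonormal pairs satisfy $\|g-h\|\ge1$, so $\|g+h\|$ is bounded away from 2. Weak type 2 is preserved under renorming.

Suppose instead that $X$ is not superreflexive, and fix any equivalent norm. By James's theorem, for each $\eta\in(0,1)$ there are unit vectors $x,y$ with

$$\|sx+ty\|\ge(1-\eta)(|s|+|t|)\qquad(s,t\in\mathbb R).$$

In their span, choose a pair $g,h$ in the unit ball with maximal absolute determinant. This pair is orthonormal. In the coordinates $(s,t)$, both vectors have $l_1$ norm at most $1/(1-\eta)$, and $|\det(g,h)|\ge1$.

As $\eta\to0$, every limit of these coordinate pairs satisfies

$$1\le|\det(g,h)|\le\|g\|_2\|h\|_2\le\|g\|_1\|h\|_1\le1.$$

It therefore consists of the two coordinate vectors, up to signs. Hence $\|g+h\|\to2$, and ii) fails. □
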